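\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\CP}{C_{\mathrm P}}
\newcommand{\CLS}{C_{\mathrm{LS}}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{Prior Means Make Cubic Width Necessary for Posterior Sampling\\ in Deep Bayesian Neural Networks}
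\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tiwary, Jhajharia and Banerjee showed that, for Gaussian priors with bounded means, width $m$ brings the functional inequalities of a network posterior to the prior scale $\sigma^2$. With $n$ observations, their bounds require $m\gg n^2$ at two layers and $m\gg n^3$ at greater depth, with constants exponential in the depth $L$. We show that the cubic and the exponential requirements are both necessary. For tanh or logistic networks of any fixed depth $L\ge3$, two repeated inputs and admissible prior means give a Poincar\'e constant of at least $\sigma^2\exp(cn^{3/2}/\sqrt m)$. At width $n^{3-\varepsilon}$, approximate sampling is NP-hard. We also determine the cost of depth. Let $r_0>0$ bound the normalized hidden-layer means, and suppose $\Lambda=r_0^2+\sigma^2>1$. For $m\gg n^3\Lambda^L$, the worst-case Poincar\'e constant of the full posterior is $\sigma^2+\Theta(\sqrt{n^3\Lambda^L/m})$, with constants independent of $n$, $m$ and $L$.
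\end{abstract}

\section{Introduction}

A wide Bayesian neural network has a nonconvex posterior potential, yet its posterior can be almost as easy to explore as its Gaussian prior. \citet{tjb} made this precise through Poincar\'e and logarithmic Sobolev inequalities (PI and LSI), whose constants bound the relaxation time of Langevin dynamics. Their guarantees are uniform over a class of prior means, and they weaken as soon as a third layer is added. Does depth really make the posterior harder to sample?

There are two losses to explain. With $n$ observations and prior variance $\sigma^2$, their two-layer LSI constant tends to $\sigma^2$ at width $m\gg n^2$, whereas their deep LSI needs $m\gg n^3$. The extra factor comes from one application of Cauchy--Schwarz, which allows the output weights to move by $\sqrt n$ in the least favorable direction. In addition, their global PI at depth $L$ needs width of order $\alpha^{9L}$ and has error $\alpha^{3L}m^{-1/3}$. Here $\alpha>\max\{1,r_0+3.853\sigma\}$, and $r_0$ bounds the normalized hidden-layer means.

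We first show that the least favorable direction does occur. For tanh and logistic networks with $L\ge3$ and any $r_0>0$, we construct posteriors with Poincar\'e constant at least $\sigma^2\exp(cn^{3/2}/\sqrt m)$ (Theorem~\ref{thm:lower}). The deep LSI of \citet{tjb} therefore has the optimal order in both $n$ and $m$. At width $n^{5/2}$, every two-layer posterior in their class relaxes at the prior rate, while a three-layer posterior can take time $\exp(cn^{1/4})$. A different algorithm or parameterization does not help, since sampling at width $n^{3-\varepsilon}$ is NP-hard (Theorem~\ref{thm:hard}).

The global PI can be improved, and the same construction shows exactly how far. Put $\Lambda=r_0^2+\sigma^2$ and suppose $\Lambda>1$. We prove that the full posterior has Poincar\'e constant at most $\sigma^2+O(\sqrt{n^3\Lambda^L/m})$ once $m\gg n^3\Lambda^L$ (Theorem~\ref{thm:upper}). For a fixed smooth activation, our lower bound matches this simultaneously in $n$, $m$ and $L$ (Corollary~\ref{cor:sharp}).

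\paragraph{Related Work}
The closest work is \citet{tjb}, whose model and conditional-head estimates we use. Their lower bounds identify the limit $\sigma^2$ but never exceed it. \citet{hron} obtain a Gaussian limit for reparameterized wide posteriors. For one hidden layer, \citet{mb} reduce posterior sampling to log-concave sampling when the number of parameters is quadratic in the sample size times the inverse temperature. We use their device of passing from prior to posterior through moments of high order.

On the negative side, \citet{bandeira} prove free-energy barriers for nonlinear regression with Gaussian priors. Using methods of statistical physics, \citet{rubin} and \citet{baglioni} find first-order transitions in which some units of a shallow network specialize. Our barrier also concerns a single unit, but it appears at widths where shallow networks provably have none. Fitting one sigmoidal neuron is NP-hard \citep{sima}, as is approximately maximizing agreement with a halfspace \citep{bendavid}. Our reduction uses a gadget of this familiar kind. The new step is to make one neuron of a heavily overparameterized network solve it.

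The propagation estimates follow \citet{poole} and \citet{hanin}. The upper bound applies the martingale method of \citet{luyau} to the layers, together with a standard Lipschitz perturbation argument \citep[see][]{cattiaux}.

\section{Setup and Preliminaries}

\subsection{Model and posterior}

The data are $(x_i,y_i)_{i=1}^n$, with $x_i\in\R^d$ and $C$ classes. Put $h=L-1$. The hidden weights are $W=(W_1,\ldots,W_h)$, the head is $A\in\R^{(C-1)\times m}$, and $\theta=(W,A)$. With $M_\ell=W_\ell/\sqrt m\in\R^{m\times m}$ for $2\le\ell\le h$, the network is
\[
H_1(x)=\phi(W_1x),\qquad H_\ell(x)=\phi(M_\ell H_{\ell-1}(x)),\qquad f_\theta(x)=AH_h(x)/\sqrt m .
\]
Write $u_i=H_h(x_i)/\sqrt m$. The loss is $V=\sum_i\ell_i(Au_i)$, where $\ell_i$ is the cross-entropy in an orthonormal basis of the centered logits. The prior is $\gamma=N(\theta_0,\sigma^2I)$, and the posterior is $\pi\propto e^{-V}\gamma$.

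All our examples have $C=2$. We then code the labels as $y_i=\pm1$, so that
\begin{equation}\label{eq:loss}
\ell_i(f)=\log\bigl(1+e^{-\sqrt2y_if}\bigr),\qquad
-\ell_i'(f)=\bigl(y_i-\tanh(f/\sqrt2)\bigr)/\sqrt2 .
\end{equation}
The deep LSI of \citet[Theorem~3]{tjb} concerns $\nu_a=\pi(\cdot\mid\mathcal G_a)$, where $a>r_0+2\sigma$ is fixed and $\mathcal G_a=\{\max_{2\le\ell\le h}\norm{M_\ell}_\op\le a\}$.

\subsection{Functional inequalities}

For a probability measure $\mu$, let $\CP(\mu)$ and $\CLS(\mu)$ be the best constants in
\[
\Var_\mu(g)\le\CP(\mu)\,\E_\mu\norm{\nabla g}^2,\qquad
\operatorname{Ent}_\mu(g^2)\le2\CLS(\mu)\,\E_\mu\norm{\nabla g}^2 .
\]
Both equal $\sigma^2$ for the prior. Since $\CP\le\CLS$, each lower bound on $\CP$ below is also a lower bound on $\CLS$. The letter $G$ always denotes a standard Gaussian scalar or vector.

\subsection{Assumptions}

The first assumption collects those of \citet{tjb} and is in force throughout.

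\begin{assumption}[Admissible models]\label{ass:model}
The activation $\phi\in C^2(\R)$ satisfies $|\phi|,|\phi'|\le1$ and $|\phi''|\le c_\phi$. The inputs satisfy $\norm{x_i}\le\bar x$. The prior means satisfy $\norm{A_0}_\op\le a_0$ and $\norm{W_{\ell,0}}_\op\le r_0\sqrt m$ for $2\le\ell\le h$, with no condition on $W_{1,0}$.
\end{assumption}

The second is used only for the lower bounds. Tanh and the logistic sigmoid satisfy it.

\begin{assumption}[Saturation]\label{ass:sat}
We have $\phi'(0)\ne0$. There are $\phi_-<\phi_+$ such that $\phi\le\phi_+$ and $|\phi(\pm t)-\phi_\pm|=O(e^{-t})$ as $t\to\infty$. We write $\Delta=\phi_+-\phi_-$.
\end{assumption}

The lower bounds take $r_0>0$ and cover two cases. Each has a gain $\Gamma>0$, which measures how the later layers amplify a first-layer perturbation.

\paragraph{Case F (fixed depth).}
The depth $L\ge3$ is fixed. Set $q_1=\phi_-^2$, $q_{\ell+1}=\E\phi(\sigma\sqrt{q_\ell}\,G)^2$, and
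\[
\Gamma=\sigma^{2(L-3)}\prod_{\ell=1}^{L-2}\E\phi'(\sigma\sqrt{q_\ell}\,G)^2 .
\]

\paragraph{Case U (uniform in depth).}
The depth $L\ge3$ is arbitrary, $\Lambda=r_0^2+\sigma^2>1$, $\phi_-=\phi(0)=0$, and $\phi'(0)=1$. Set $q_\ell=0$ and $\Gamma=\Lambda^{L-3}$.

\begin{rem}
A $C^\infty$ activation for Case U is $\phi(t)=\chi(t)\tanh t$, where $\chi$ is smooth, vanishes on $(-\infty,-2]$, equals one on $[0,\infty)$, and has $0\le\chi'\le1$. The two terms of $\phi'$ lie in $[0,1]$ and $[-1,0]$, so $|\phi'|\le1$.
\qed
\end{rem}

\section{Lower bounds}

Both lower bounds are governed by the quantity
\[
\beta=\sqrt{n^3\Gamma/m}.
\]
In this section and Appendix~\ref{app:lower}, constants $K$ may depend on $\phi,\sigma,r_0,a$. They may depend on $L$ only in Case F.

\subsection{The Poincar\'e constant}

\begin{theorem}[Cubic lower bound]\label{thm:lower}
Suppose Assumption~\ref{ass:sat} holds, in Case F or Case U. There are $K$ and $c=c(\phi,\sigma,r_0)>0$ with the following property. Let $n\ge K$ be even, and let the data be $n/2$ copies each of $((1,0),+1)$ and $((0,1),-1)$. For every $m\ge Kn\Gamma$ there are admissible prior means, with $A_0=0$, such that
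\[
\CP(\pi)\ge\sigma^2e^{c\beta}.
\]
The same statement holds with $\nu_a$ in place of $\pi$.
\end{theorem}

\paragraph{Proof sketch.}
We single out one first-layer neuron, the \emph{hub}, and compute its marginal posterior. The full proof is in Appendices~\ref{app:construction}--\ref{app:scalar}.

\paragraph{Step 1. Displace the head.}
The first-layer means saturate the other neurons, and only a few of these distinguish the classes. The final features of the two classes then differ by a small multiple of $n^{-1/2}$. At this separation the head moves by order $\sqrt n$ along the difference, and every residual remains of order one.

\paragraph{Step 2. Align the hub with the displacement.}
A rank-one second-layer mean sends the hub and the class signal in the same direction. A unit change in the hub's activation therefore changes the output by order $\sqrt n\cdot\sqrt{\Gamma/m}$. Over $n$ residuals, the log-likelihood changes by order $\beta$. Proposition~\ref{prop:force} shows that this remains true after all other weights are integrated out.

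\paragraph{Step 3. Create two wells.}
The hub now has a Gaussian prior tilted by a smooth step of height of order $\beta$. For large $\beta$, centering the prior at distance of order $\sqrt\beta$ from the step creates a barrier of order $\beta$. For bounded $\beta$, a suitable center raises the variance by order $\beta$.
\qed

\begin{rem}[The prior means used]\label{rem:means}
In Case F, only $W_{1,0}$ and $W_{2,0}$ are nonzero, and $W_{2,0}$ has rank one and entries bounded by $r_0/2$. When $m\gg n^2\Gamma$, the saturating means can be taken of size $\log m$ (Appendix~\ref{app:construction}). The theorem limits every guarantee that is uniform over Assumption~\ref{ass:model}, however small $r_0>0$ is. It makes no claim about centered priors.
\qed
\end{rem}

\subsection{Arbitrary samplers}

To avoid questions of precision, we ask a sampler only for the signs of the weights.

\begin{theorem}[Hardness below cubic width]\label{thm:hard}
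Suppose Assumption~\ref{ass:sat} holds, in Case F or Case U, with $\sigma,r_0$ rational and $\bar x=2$. Fix $0<\varepsilon<1$. Let $m=m(n)$ and $L=L(n)$ be polynomially bounded and computable in time polynomial in $n$, with
\[
n^{1+\varepsilon}\Gamma\le m\le n^{3-\varepsilon}\Gamma
\]
for large $n$. Suppose a randomized polynomial-time algorithm, given admissible rational data and prior means, samples the sign vector of $\theta\sim\pi$ within total variation distance $1/2$. Then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

This covers three-layer tanh networks of width $n^{2.99}$. In Case U, it covers arbitrarily large polynomial widths at depth $O(\log n)$.

\paragraph{Proof sketch.}
Proposition~\ref{prop:force} allows general inputs. It shows that the hub's weights $w$ follow a Gibbs law for the correlation $n^{-1}\sum_iy_i\phi(w^\top x_i)$, up to a small uniform error in this objective. The inverse temperature is of order $\beta\ge n^{\varepsilon/2}$. We choose the inputs so that the signs of any near-maximizer give a near-maximum cut of a given graph. Appendix~\ref{app:hard} gives the reduction.
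\qed

\section{A matching global Poincar\'e inequality}

\begin{theorem}[Global PI]\label{thm:upper}
Let $S_L=\sum_{j=0}^{L-2}\Lambda^j$. Under Assumption~\ref{ass:model} there is $K=K(C,\sigma,a_0,r_0,\bar x)$ such that, whenever $m\ge Kn^3S_L$,
\[
\CP(\pi)\le\sigma^2+K\sqrt{n^3S_L/m},\qquad
\operatorname{KL}(\bar\pi\,\|\,\bar\gamma)\le Kn^3S_L/m .
\]
Here $\bar\pi$ and $\bar\gamma$ are the posterior and prior laws of $W$.
\end{theorem}

\paragraph{Proof sketch.}
We reveal the layers in order. Given $W_1,\ldots,W_\ell$, a perturbation of $W_\ell$ is independent of the later layers under the prior. Each later layer multiplies its mean squared norm by at most $\Lambda$, so no spectral cutoff is needed. This one estimate controls the conditional law of $W_\ell$ and its influence on the later layers. Appendix~\ref{app:upper} sums the contributions.
\qed

\medskip
Theorems~\ref{thm:lower} and~\ref{thm:upper}, together with \citet[Theorem~3]{tjb} for $\nu_a$, give the following. Table~\ref{tab:main} compares the bounds.

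\begin{corollary}[Worst-case rates]\label{cor:sharp}
Fix an activation satisfying Assumption~\ref{ass:sat}, and let $n$ be large and even. Take suprema over binary datasets with $\bar x=1$ and over admissible prior means. In Case F, for $m\ge Kn^3$,
\[
\sup\CP(\pi)-\sigma^2\;\asymp\;\sup\CLS(\nu_a)-\sigma^2\;\asymp\;n^{3/2}/\sqrt m .
\]
In Case U, for $m\ge Kn^3\Lambda^L$ and with constants independent of $n,m,L$,
\[
\sup\CP(\pi)-\sigma^2\;\asymp\;\sqrt{n^3\Lambda^L/m}.
\]
\end{corollary}

\begin{table}[ht]
\centering\small
\caption{Excess of the constants over $\sigma^2$ at large width, for $L\ge3$ and $r_0>0$.}
\label{tab:main}
\begin{tabular}{@{}lll@{}}
\toprule
Constant & Upper bound of \citet{tjb} & Worst case\\
\midrule
$\CLS(\nu_a)$, fixed depth & $O(n^{3/2}/\sqrt m)$ & $\Theta(n^{3/2}/\sqrt m)$\\
$\CP(\pi)$, any depth, $\Lambda>1$ & $O(\alpha^{3L}m^{-1/3})$ at fixed data & $\Theta(n^{3/2}\Lambda^{L/2}/\sqrt m)$\\
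\bottomrule
\end{tabular}
\end{table}

\begin{rem}[The computational threshold]
Draw $W$ from the prior, and then draw $A$ from its conditional posterior. The latter is strongly log-concave with condition number $O(n)$, so it can be sampled in polynomial time \citep{vempala}. By Theorem~\ref{thm:upper} and Pinsker's inequality, the result is within total variation distance $O(\sqrt{n^3S_L/m})$ of $\pi$. Thus the exponent $3$ in Theorem~\ref{thm:hard} is also sharp.
\qed
\end{rem}

\begin{thebibliography}{99}\small
\bibitem[Aida and Stroock(1994)]{aida} S.~Aida and D.~Stroock. Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities. \emph{Math. Res. Lett.} 1, 1994.
\bibitem[Arora et~al.(1998)]{almss} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM} 45, 1998.
\bibitem[Baglioni et~al.(2026)]{baglioni} P.~Baglioni, A.~Corti, M.~Gherardi, A.~Ingrosso, C.~Keup, R.~Pacelli and P.~Rotondo. Two-fluid kernel renormalization: condensation of hidden units in Bayesian neural networks. arXiv:2612.35680, 2026.
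\bibitem[Bandeira et~al.(2022)]{bandeira} A.~S.~Bandeira, A.~Maillard, R.~Nickl and S.~Wang. On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. arXiv:2209.02001, 2022.
\bibitem[Ben-David et~al.(2003)]{bendavid} S.~Ben-David, N.~Eiron and P.~M.~Long. On the difficulty of approximately maximizing agreements. \emph{J. Comput. Syst. Sci.} 66, 2003.
\bibitem[Cattiaux and Guillin(2022)]{cattiaux} P.~Cattiaux and A.~Guillin. Functional inequalities for perturbed measures with applications to log-concave measures and to some Bayesian problems. \emph{Bernoulli} 28, 2022.
\bibitem[Hanin and Nica(2020)]{hanin} B.~Hanin and M.~Nica. Products of many large random matrices and gradients in deep neural networks. \emph{Comm. Math. Phys.} 376, 2020.
\bibitem[Hron et~al.(2022)]{hron} J.~Hron, R.~Novak, J.~Pennington and J.~Sohl-Dickstein. Wide Bayesian neural networks have a simple weight posterior: theory and accelerated sampling. \emph{ICML}, 2022.
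\bibitem[Lu and Yau(1993)]{luyau} S.~L.~Lu and H.-T.~Yau. Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics. \emph{Comm. Math. Phys.} 156, 1993.
\bibitem[McDonald and Barron(2024)]{mb} C.~McDonald and A.~R.~Barron. Rapid Bayesian computation and estimation for neural networks via log-concave coupling. arXiv:2411.17667, 2024.
\bibitem[Papadimitriou and Yannakakis(1991)]{py} C.~H.~Papadimitriou and M.~Yannakakis. Optimization, approximation, and complexity classes. \emph{J. Comput. Syst. Sci.} 43, 1991.
\bibitem[Poole et~al.(2016)]{poole} B.~Poole, S.~Lahiri, M.~Raghu, J.~Sohl-Dickstein and S.~Ganguli. Exponential expressivity in deep neural networks through transient chaos. \emph{NeurIPS}, 2016.
\bibitem[Rubin et~al.(2024)]{rubin} N.~Rubin, I.~Seroussi and Z.~Ringel. Grokking as a first order phase transition in two layer networks. \emph{ICLR}, 2024.
\bibitem[\v{S}\'{\i}ma(2002)]{sima} J.~\v{S}\'{\i}ma. Training a single sigmoidal neuron is hard. \emph{Neural Comput.} 14, 2002.
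\bibitem[Tiwary et~al.(2026)]{tjb} N.~Tiwary, M.~Jhajharia and A.~Banerjee. Width improves posterior sampling in Bayesian neural networks. arXiv:2611.38578, 2026.
\bibitem[Vempala and Wibisono(2019)]{vempala} S.~Vempala and A.~Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. \emph{NeurIPS}, 2019.
\end{thebibliography}

\appendix

\section{Appendix: Moment estimates}

For a random vector $v$, write $\norm v_{L^p}=(\E_\gamma\norm v^p)^{1/p}$. Let $Z_W$ be the prior average of $e^{-V}$ over the head, and let $\mu_W$ be the conditional posterior of the head. We use the following from \citet[Lemma~B.1]{tjb}. There are $c_0,K_A$, depending only on $C,\sigma,a_0$, such that for every $W$ and $z\in\R^m$,
\begin{equation}\label{eq:head}
\norm{\nabla\ell_i}\le\sqrt2,\qquad e^{-c_0n}\le Z_W\le1,\qquad \CP(\mu_W)\le\sigma^2,\qquad \E_{\mu_W}\norm{Az}^2\le K_An\norm z^2 .
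\end{equation}
The only property of the features needed for~\eqref{eq:head} is $\norm{u_i}\le1$.

We also use the inequality of \citet{aida}. For Lipschitz $\Psi$ and $p\ge2$,
\begin{equation}\label{eq:as}
\norm{\Psi(G)}_{L^p}^2\le\norm{\Psi(G)}_{L^2}^2+(p-2)\operatorname{Lip}(\Psi)^2 .
\end{equation}

\begin{lemma}[Propagation and change of measure]\label{lem:moments}
\textup{(a)} If $v$ is independent of $M_\ell$ under the prior and $p\ge2$, then $\norm{M_\ell v}_{L^p}^2\le\Lambda(1+p/m)\norm v_{L^p}^2$.

\textup{(b)} If a probability measure $\PP$ has density at most $2e^{c_0n}$ with respect to the prior, then $\E_\PP\norm v^2\le2e^{c_0}\norm v_{L^{2n}}^2$.
\end{lemma}

\begin{proof}
Put $B_\ell=W_{\ell,0}/\sqrt m$. For a fixed unit vector $v$, the vector $M_\ell v$ has the law of $B_\ell v+\sigma G/\sqrt m$. Its norm has second moment at most $\Lambda$ and is $\sigma/\sqrt m$-Lipschitz in $G$. Applying~\eqref{eq:as} conditionally on $v$ gives (a). For (b), Jensen's inequality gives $\E_\PP\norm v^2\le(\E_\PP\norm v^{2n})^{1/n}\le(2e^{c_0n})^{1/n}\norm v_{L^{2n}}^2$.
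\end{proof}

\section{Appendix: Lower bounds}\label{app:lower}

\subsection{Construction}\label{app:construction}

Call a binary dataset \emph{marked} if $\sum_iy_i=0$, $\norm{x_i}\le2$, and there are vectors $s_1,s_2$ with $s_1^\top x_i=1$ and $s_2^\top x_i=y_i$ for all $i$. Given such a dataset and $\eta\in(0,1]$, set
\[
k=\bigl\lceil\eta\sqrt{m/(n\Gamma)}\,\bigr\rceil,\qquad P=\{2,\ldots,k^2+1\},\qquad e_P=\one_P/k\in\R^m .
\]
Neuron $1$ of the first layer is the hub. Its weights are $w$, and their prior mean $w_0$ will be chosen later. The rows of $W_{1,0}$ indexed by $P$ equal $ms_2$, and the remaining rows equal $-ms_1$. With $\varsigma=((-1)^j)_{j\le m}$, put
\[
A_0=0,\qquad W_{2,0}=\frac{r_0}2\,\varsigma\,(e_1+e_P)^\top,\qquad
W_{\ell,0}=\begin{cases}0&\text{in Case F},\\ r_0\sqrt m\,I&\text{in Case U}\end{cases}\quad(3\le\ell\le h).
\]
These means are admissible, since $\norm{W_{2,0}}_\op=r_0\sqrt{m/2}$.

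For $t\in[-1,1]^n$, replace the hub's activation on $x_i$ by $t_i$. Let $Z(t)$ be the prior average of $e^{-V}$ over all weights other than $w$. When treating $\nu_a$, average $e^{-V}\one_{\mathcal G_a}$ instead. The function $Z$ does not depend on $w_0$, and the marginal law of $w$ under $\pi$, respectively $\nu_a$, is proportional to
\begin{equation}\label{eq:hub}
Z\bigl(\phi(w^\top x_1),\ldots,\phi(w^\top x_n)\bigr)\,N(w_0,\sigma^2I)(dw).
\end{equation}

\begin{proposition}[The potential of the hub]\label{prop:force}
For each $\delta>0$ there is $\eta_0=\eta_0(\delta,\Delta,\sigma,r_0)>0$ with the following property. Fix $0<\eta\le\eta_0$ and put $\kappa=\sigma^2r_0^2\Delta\eta/16$. There is $K$, depending also on $\delta$ and $\eta$, such that $n\ge K$ and $m\ge Kn\Gamma$ imply
\[
\bigl|n\,y_i\,\partial_{t_i}\log Z(t)-\kappa\beta\bigr|\le\delta\kappa\beta
\]
for every marked dataset, every $t\in[-1,1]^n$ and every $i$.
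\end{proposition}

To prove this, fix $\eta$ and consider an arbitrary sequence of instances, including the choices of $t$ and $i$, along which $n\to\infty$ and $m/(n\Gamma)\to\infty$. All limits through Appendix~\ref{app:force} refer to this sequence. In both cases,
\begin{equation}\label{eq:regime}
\Gamma\asymp\Lambda^{h-1},\qquad L\sqrt{n/m}\to0,\qquad k\to\infty,\qquad k^2/m\to0,\qquad k\sqrt{n\Gamma/m}\to\eta .
\end{equation}
In Case U, the second relation uses $L^2\le K\Gamma$. We may thus assume $(1+4n/m)^L\le2$.

Let $\PP_t$ be the law of the hidden weights other than $w$ whose density with respect to the prior is $Z_W/Z(t)$, or $Z_W\one_{\mathcal G_a}/Z(t)$ for $\nu_a$. Gaussian operator-norm tails give $\gamma(\mathcal G_a^c)\le Le^{-m/K}\to0$. By~\eqref{eq:head}, the density is eventually at most $2e^{c_0n}$, so Lemma~\ref{lem:moments}(b) applies to $\PP_t$.

Let $\bar H\in\R^m$ vanish on $\{1\}\cup P$ and equal $\phi_-$ elsewhere. Then $\bar H,e_1,e_P$ are orthogonal, and
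\begin{equation}\label{eq:first}
H_1(x_i)=\bar H+t_ie_1+k\phi_{y_i}e_P+\zeta_i,\qquad \max_i\norm{\zeta_i}_{L^{2n}}=o(k).
\end{equation}
Indeed, each nonzero coordinate of $\zeta_i$ has the law of $\phi(\pm m+\sigma\norm{x_i}G)-\phi_\pm$. Since $|\phi(\pm s)-\phi_\pm|\le Ke^{-s}$ for all real $s$, we get $\norm{\zeta_i}_{L^{2n}}\le K\sqrt m\,e^{-m+4\sigma^2n}\to0$.

This is the only use of the size of the saturating means. If we replace them by $s_2\log m$ and $-s_1\log m$, then $\norm{\zeta_i}_{L^2}\to0$, and~\eqref{eq:as} gives $\norm{\zeta_i}_{L^{2n}}=O(\sqrt n)$. This is $o(k)$ when $m\gg n^2\Gamma$, as claimed in Remark~\ref{rem:means}.

\subsection{Feature geometry}

Let $F$ be the random map taking $H_1$ to $H_h$, and let $J=DF(\bar H)$. Define
\[
\bar u=\frac{F(\bar H)}{\sqrt m},\qquad X=\frac{Je_1}{\sqrt\Gamma},\qquad Y=\frac{Je_P}{\sqrt\Gamma},\qquad
v_i=\frac{\partial u_i}{\partial t_i}=\frac{DF(H_1(x_i))e_1}{\sqrt m}.
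\]
The vector $X$ is the direction in which the hub moves the features, and $Y$ is the direction separating the classes. We first show that they are correlated.

\begin{lemma}[Alignment]\label{lem:gram}
In $\PP_t$-probability, the Gram matrix of $(\bar u,X,Y)$ tends to the block diagonal matrix $\operatorname{diag}(q_h,\Sigma)$, where
\[
\Sigma=\sigma^2I+\frac{r_0^2}4\begin{pmatrix}1&1\\1&1\end{pmatrix}.
\]
Moreover, either $q_h>0$ or $\bar u=0$ identically.
\end{lemma}

\begin{proof}
If $\phi_-=\phi(0)=0$, then $\bar u=0$. Otherwise $q_\ell>0$ for all $\ell\ge2$. This proves the last claim.

\emph{Case F.} Let $\bar H_\ell$ and $J_\ell$ be the value and the Jacobian of layer $\ell$ at $\bar H$. Let $\mathcal K_\ell$ be the Gram matrix of $(\bar H_\ell/\sqrt m,J_\ell e_1,J_\ell e_P)$, so that $\mathcal K_1\to\operatorname{diag}(q_1,1,1)$. Apply row $j$ of $W_\ell$ to the three vectors of layer $\ell-1$, obtaining $(z_j,z_j',z_j'')$. Under the prior and given the earlier layers, these triples are independent Gaussians with covariance $\sigma^2\mathcal K_{\ell-1}$. Their mean is $(0,r_0\varsigma_j/2,r_0\varsigma_j/2)$ if $\ell=2$ and zero otherwise. The matrix $\mathcal K_\ell$ is the average over $j$ of the outer squares of
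\[
\bigl(\phi(z_j),\ \phi'(z_j)z_j',\ \phi'(z_j)z_j''\bigr).
\]
These outer squares have uniformly subexponential entries when $\mathcal K_{\ell-1}$ is bounded. By Bernstein's inequality, any fixed deviation of $\mathcal K_\ell$ from its conditional mean then has prior probability $e^{-\Omega(m)}$. Its $\PP_t$-probability tends to zero because $m/n\to\infty$.

The conditional mean is continuous in $\mathcal K_{\ell-1}$. When $\mathcal K_{\ell-1}$ is block diagonal, $z_j$ is independent of $(z_j',z_j'')$. The off-diagonal block of the conditional mean then vanishes, up to $O(1/m)$ at $\ell=2$, where the signs $\varsigma_j$ cancel. The lower block tends to $\E\phi'(\sigma\sqrt{q_1}\,G)^2\,\Sigma$ at $\ell=2$, and each later layer multiplies it by $\sigma^2\E\phi'(\sigma\sqrt{q_{\ell-1}}\,G)^2$. Induction gives $\mathcal K_h\to\operatorname{diag}(q_h,\Gamma\Sigma)$.

\emph{Case U.} Here $\bar H=0$ and $J=M_h\cdots M_2$. Let $\xi$ be a unit vector in the span of $e_1,e_P$, identified with its two coordinates. By rotation invariance, $\norm{J\xi}^2$ is a product of independent factors. The first is $\norm{M_2\xi}^2$, with mean $\xi^\top\Sigma\xi$. The other $L-3$ have the law of $\norm{r_0e_1+\sigma G/\sqrt m}^2$, with mean $\Lambda$. Gaussian and chi-square moment bounds show that each factor, divided by its mean, is within $K\sqrt{n/m}$ of one in $L^{2n}$. Expanding the product and using independence,
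\[
\Bigl\lVert\frac{\norm{J\xi}^2}{\Gamma\,\xi^\top\Sigma\xi}-1\Bigr\rVert_{L^{2n}}\le\bigl(1+K\sqrt{n/m}\bigr)^L-1\to0 .
\]
Lemma~\ref{lem:moments}(b) and polarization finish the proof.
\end{proof}

Next we show that $\bar u$, $X$ and $Y$ describe the features of all the observations.

\begin{lemma}[Linearization]\label{lem:linear}
In $\PP_t$-probability,
\[
\max_j\bigl\lVert\sqrt n\,(u_j-\bar u)-\eta\phi_{y_j}Y\bigr\rVert\to0,\qquad
\bigl\lVert\sqrt{m/\Gamma}\,v_i-X\bigr\rVert\to0 .
\]
Also $\E_{\PP_t}\norm{v_i}^2\le K\Gamma/m$.
\end{lemma}

\begin{proof}
Put $\vartheta=m^{-1/4}+\sqrt{n/m}$. Fix $H$ with $\norm{H-\bar H}\le\rho$ and a unit vector $\xi$ in the span of $e_1,e_P$. We claim that
\begin{equation}\label{eq:jac}
\norm{(DF(H)-J)\xi}_{L^{2n}}\le K\sqrt\Gamma\,(\rho\sqrt\Gamma)^{1/2}\,\vartheta .
\end{equation}
Let $z_\ell,\bar z_\ell$ be the preactivations of layer $\ell$ at $H,\bar H$. Let $\xi_\ell,\bar\xi_\ell$ be the corresponding derivatives of $H_\ell$ in direction $\xi$. With $\lambda_\ell=\Lambda^{(\ell-1)/2}$, Lemma~\ref{lem:moments}(a) and $|\phi'|\le1$ give
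\begin{equation}\label{eq:forward}
\norm{\xi_\ell}_{L^{4n}},\ \norm{\bar\xi_\ell}_{L^{4n}}\le2\lambda_\ell,\qquad \norm{z_\ell-\bar z_\ell}_{L^{4n}}\le2\rho\lambda_\ell .
\end{equation}

Write $|\cdot|_4$ for the $\ell^4$ norm on $\R^m$, and let $N_\ell$ be the $L^{4n}$ norm of $|M_\ell\bar\xi_{\ell-1}|_4$. Given the earlier layers, $M_\ell\bar\xi_{\ell-1}$ has the law of $B_\ell\bar\xi_{\ell-1}+\sigma\norm{\bar\xi_{\ell-1}}G/\sqrt m$. By~\eqref{eq:as}, the $L^{4n}$ norm of $|G|_4$ is at most $(3m)^{1/4}+2\sqrt n\le2\vartheta\sqrt m$. Moreover $|B_2\xi|_4\le r_0m^{-1/4}$. For $\ell\ge3$, the matrix $B_\ell$ is $0$ or $r_0I$, so $|B_\ell\bar\xi_{\ell-1}|_4\le r_0|M_{\ell-1}\bar\xi_{\ell-2}|_4$. Hence $N_2\le K\vartheta$ and $N_\ell\le r_0N_{\ell-1}+K\lambda_\ell\vartheta$. Since $r_0<\sqrt\Lambda$, this yields $N_\ell\le K\lambda_\ell\vartheta$.

The bounds on $\phi'$ and $\phi''$ imply $|\phi'(z)-\phi'(\bar z)|_4\le(2c_\phi\norm{z-\bar z})^{1/2}$. The chain rule and H\"older's inequality therefore give
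\[
\norm{\xi_\ell-\bar\xi_\ell}\le\norm{M_\ell(\xi_{\ell-1}-\bar\xi_{\ell-1})}+(2c_\phi\norm{z_\ell-\bar z_\ell})^{1/2}\,|M_\ell\bar\xi_{\ell-1}|_4 .
\]
By Cauchy--Schwarz, the last term has $L^{2n}$ norm at most $K(\rho\lambda_\ell)^{1/2}\lambda_\ell\vartheta$. Iterating with Lemma~\ref{lem:moments}(a) bounds the left side of~\eqref{eq:jac} by $K\lambda_h\vartheta\sum_{\ell\le h}(\rho\lambda_\ell)^{1/2}$. The sum has a fixed number of terms in Case F and increases geometrically in Case U. This proves~\eqref{eq:jac}.

By~\eqref{eq:regime},
\[
(k\sqrt\Gamma)^{1/2}\vartheta\le K\bigl(n^{-1/4}+(n/m)^{1/4}\bigr)\to0 .
\]
Apply~\eqref{eq:jac} conditionally on the first layer, with $\rho=k+1+\norm{\zeta_i}$. Using~\eqref{eq:first}, we obtain $\norm{\sqrt{m/\Gamma}\,v_i-X}_{L^{2n}}\to0$.

Now integrate~\eqref{eq:jac} along the segment from $\bar H$ to $\bar H+k\phi_{y_j}e_P$. Bound the effect of the remaining displacement $t_je_1+\zeta_j$ as in~\eqref{eq:forward}. Uniformly in $j$, this gives
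\[
\norm{F(H_1(x_j))-F(\bar H)-k\phi_{y_j}Je_P}_{L^{2n}}=o(k\sqrt\Gamma).
\]
Multiply by $\sqrt{n/m}$, and use~\eqref{eq:regime} and $\norm Y_{L^{2n}}\le K$. Taking the maximum over $j$ inside the $L^{2n}$ norm costs a factor $n^{1/(2n)}\le2$. Lemma~\ref{lem:moments}(b) transfers both limits to $\PP_t$. Together with~\eqref{eq:forward}, it also gives the moment bound on $v_i$.
\end{proof}

\subsection{The potential of the hub}\label{app:force}

\begin{proof}[Proof of Proposition~\ref{prop:force}]
The derivative $\partial_{t_i}V$ is bounded by a polynomial in the weights, so we may differentiate under the integral. By~\eqref{eq:loss},
\[
\partial_{t_i}\log Z(t)=\E_{\PP_t}D_i,\qquad
D_i=\tfrac1{\sqrt2}\,\E_{\mu_W}\bigl[\bigl(y_i-\tanh(Au_i/\sqrt2)\bigr)Av_i\bigr].
\]
Put $\tau_j=\E_{\mu_W}\tanh(Au_j/\sqrt2)$ and $\bar A=\E_{\mu_W}A^\top$. The PI in~\eqref{eq:head} gives $\Var_{\mu_W}(Av_i)\le\sigma^2\norm{v_i}^2$, so
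\begin{equation}\label{eq:Di}
D_i=\tfrac1{\sqrt2}(y_i-\tau_i)\ip{\bar A}{v_i}+O(\norm{v_i}).
\end{equation}
The constants in $O(\cdot)$ in this proof depend only on $\sigma$ and $r_0$.

Set $d_j=u_j-\bar u$ and $\Theta=\sum_j\tau_j$. The gradient of the conditional potential of $A$ has mean zero under $\mu_W$. Since $A_0=0$ and $\sum_jy_j=0$, this says that
\begin{equation}\label{eq:mean}
\frac{\sqrt2}{\sigma^2}\bar A=\sum_j(y_j-\tau_j)u_j=\sum_jy_jd_j-\sum_j\tau_jd_j-\Theta\bar u .
\end{equation}

Choose events of $\PP_t$-probability tending to one on which the errors in Lemmas~\ref{lem:gram} and~\ref{lem:linear} are bounded by a deterministic null sequence. On these events, $\norm{d_j}=O(\eta/\sqrt n)$ for all $j$. We estimate the three terms of~\eqref{eq:mean} in direction $X$.

The classes are balanced and $\ip XY\to r_0^2/4$, so the first term satisfies
\[
\Bigl\langle\sum_jy_jd_j,X\Bigr\rangle=\sqrt n\,\bigl(\eta\Delta r_0^2/8+o(1)\bigr).
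\]

For the third term, \eqref{eq:head} gives $\norm{\bar A}=O(\sqrt n)$. Since $|\tau_j|\le1$, equation~\eqref{eq:mean} then gives $\norm{\Theta\bar u}=O(\sqrt n)$. If $q_h>0$, it follows that $|\Theta|\le K\sqrt n$, and Lemma~\ref{lem:gram} yields $\ip{\Theta\bar u}X=o(\sqrt n)$. If $\bar u=0$, the term vanishes.

For the second term, put $\tau_0=\E_{\mu_W}\tanh(A\bar u/\sqrt2)$. By~\eqref{eq:head}, $|\tau_j-\tau_0|\le\E_{\mu_W}|Ad_j|=O(\eta)$. If $\bar u=0$, then $\tau_0=0$. If $q_h>0$, then $\tau_0=\Theta/n+O(\eta)=O(\eta)+o(1)$. Thus $\max_j|\tau_j|=O(\eta)+o(1)$, and the second term has norm $\sqrt n\,(O(\eta^2)+o(1))$.

Substituting these estimates and $v_i=\sqrt{\Gamma/m}\,(X+o(1))$ into~\eqref{eq:Di} gives
\[
y_iD_i=\sqrt{n\Gamma/m}\,\bigl(\kappa+O(\eta^2)+o(1)\bigr)
\]
on the chosen events. Everywhere, \eqref{eq:head} gives $|D_i|=O(\sqrt n\norm{v_i})$. By Cauchy--Schwarz and the moment bound in Lemma~\ref{lem:linear}, the complementary events contribute $o(\sqrt{n\Gamma/m})$ to $\E_{\PP_t}D_i$. Therefore
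\[
n\,y_i\,\partial_{t_i}\log Z(t)=\beta\bigl(\kappa+O(\eta^2)+o(1)\bigr).
\]
As $\kappa$ is proportional to $\eta$, we can choose $\eta_0$ so that the $O(\eta^2)$ term is at most $\delta\kappa/2$. The sequence of instances was arbitrary, so the proposition follows.
\end{proof}

\subsection{From the potential to the Poincar\'e constant}\label{app:scalar}

\begin{lemma}[A Gaussian tilted by a step]\label{lem:scalar}
There is $c=c(\phi,\sigma)>0$ with the following property. Let $\lambda>0$, and let $\Phi\in C^1[-1,1]$ satisfy $\lambda\le\Phi'\le3\lambda$. Then for some $b\in\R$, the law $\rho_b\propto e^{\Phi\circ\phi}N(b,\sigma^2)$ has $\CP(\rho_b)\ge\sigma^2e^{c\lambda}$.
\end{lemma}

\begin{proof}
Normalize $\Phi(\phi_-)=0$ and put $\psi=\Phi\circ\phi$.

\emph{Large $\lambda$.} Choose $T>0$ such that $|\phi-\phi_-|\le\Delta/30$ on $(-\infty,-T]$ and $\phi-\phi_-\ge\Delta/2$ on $[T,\infty)$. On these half-lines, $|\psi|\le\lambda\Delta/10$ and $\psi\ge\lambda\Delta/2$, respectively. Take $b=-\sigma\sqrt{\lambda\Delta}$. The Gaussian density on $[-T-1,T+1]$ is then $e^{-\lambda\Delta/2+O(\sqrt\lambda)}$. For large $\lambda$, the unnormalized masses of $(-\infty,-T-1]$, $[-T-1,-T]$ and $[T,T+1]$ satisfy
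\[
p_1\ge\tfrac12e^{-\lambda\Delta/10},\qquad p_2\le e^{-2\lambda\Delta/5+O(\sqrt\lambda)},\qquad p_3\ge e^{-O(\sqrt\lambda)} .
\]
Test the PI with the function that rises linearly from $0$ to $1$ on $[-T-1,-T]$ and is constant on either side. This gives $\CP(\rho_b)\ge\min\{p_1,p_3\}/(2p_2)$. The ratio is at least $\sigma^2e^{\lambda\Delta/5}$ for all $\lambda\ge\lambda_0(\phi,\sigma)$.

\emph{Bounded $\lambda$.} Let $\lambda\le\lambda_0$ and $R(b)=\log\E e^{\psi(b+\sigma G)}$. Differentiating twice shows that $\rho_b$ has variance $\sigma^2+\sigma^4R''(b)$. Since $|\psi-\Phi(\phi_\pm)|\le3\lambda|\phi-\phi_\pm|\le6\lambda_0$,
\[
|R(\pm s)-\Phi(\phi_\pm)|\le3\lambda e^{6\lambda_0}\,\E|\phi(\pm s+\sigma G)-\phi_\pm| .
\]
Choose $T'=T'(\phi,\sigma)$ so that the right side is at most $\lambda\Delta/8$ for $s\ge T'$. As $\Phi(\phi_+)\ge\lambda\Delta$,
\[
R(T')-2R(-T')+R(-3T')\ge\lambda\Delta/2 .
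\]
Hence $R''(b)\ge\lambda\Delta/(8T'^2)$ for some $b$. The linear test function gives $\CP(\rho_b)\ge\sigma^2(1+c'\lambda)$ with $c'=c'(\phi,\sigma)>0$. For small $c$, this is at least $\sigma^2e^{c\lambda}$ on $(0,\lambda_0]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The dataset is marked, with $s_1=(1,1)$ and $s_2=(1,-1)$. Apply Proposition~\ref{prop:force} with $\delta=1/2$ and $\eta=\eta_0$, and take $w_0=(b,0)$. By~\eqref{eq:hub}, the first coordinate of $w$ has law $\rho_b$, where $e^{\Phi(s)}=\E Z(t)$ with $t_i=s$ for $y_i=1$ and $t_i=\phi(\sigma G)$ for $y_i=-1$. The function $\Phi$ does not depend on $b$. Its derivative is a weighted average of $\sum_{y_i=1}\partial_{t_i}\log Z(t)$, so it lies in $[\kappa\beta/4,3\kappa\beta/4]$. Choose $b$ by Lemma~\ref{lem:scalar} with $\lambda=\kappa\beta/4$. The Poincar\'e constant of a measure is at least that of any coordinate marginal.
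\end{proof}

\subsection{Reduction from maximum cut}\label{app:hard}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
There is $\varepsilon_0>0$ such that approximating the maximum cut of a graph within a factor $1-\varepsilon_0$ is NP-hard \citep{py,almss}. Put $\delta=\varepsilon_0/22$. Consider a graph with $N$ vertices, $N$ large, and a nonempty edge set $\mathcal E$. For $\omega\in\R^N$, let $\cut(\omega)$ be the fraction of edges cut by the signs of $\omega$. Its maximum $\mathrm{opt}$ is at least $1/2$.

\emph{The objective.} Let $\psi=(\phi-\phi_-)/\Delta\le1$. Choose an integer $T\ge1$ such that $|\psi|\le\delta$ on $(-\infty,-T]$ and $\psi\ge1-\delta$ on $[T,\infty)$. Attach to each edge $\{u,v\}$ the six affine functions
\[
7T\pm\omega_u,\qquad 7T\pm\omega_v,\qquad \pm(\omega_u-\omega_v)-9T .
\]
Let $S(\omega)$ be the sum of $\psi$ over all these functions, divided by $|\mathcal E|$.

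One of the last two functions is always at most $-T$. If the edge is uncut, a second function is at most $-T$ as well. It is one of the first four when $\max\{|\omega_u|,|\omega_v|\}\ge8T$, and the other of the last two otherwise. If instead every $|\omega_v|$ lies in $[5T,6T]$, all six functions have absolute value at least $T$. Five are then positive on a cut edge, and four on an uncut edge. Hence
\begin{equation}\label{eq:gadget}
\begin{aligned}
S(\omega)&\le4+\cut(\omega)+2\delta&&\text{for all }\omega,\\
S(\omega)&\ge4+\cut(\omega)-6\delta&&\text{if every }|\omega_v|\in[5T,6T].
\end{aligned}
\end{equation}

\emph{The instance.} Let $n$ be the least multiple of $12|\mathcal E|$ exceeding $N^{\lceil4/\varepsilon\rceil}$. Then $\beta\ge n^{\varepsilon/2}\ge N^2$. For each affine function $z^\top\omega+z_0$, include $n/(12|\mathcal E|)$ copies of $(z,z_0/m,1/m,1/m)\in\R^{N+3}$ with label $+1$. Add $n/2$ copies of $(0,0,1/m,-1/m)$ with label $-1$. This dataset is marked, with $s_1=(0,0,m,0)$ and $s_2=(0,0,0,m)$.

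Use the means of Appendix~\ref{app:construction} with $w_0=(0,m,0,0)$. Choose $\eta$ by Proposition~\ref{prop:force} for accuracy $\delta\Delta/24$, in such a way that $\eta^2/\Gamma$ is rational. The instance is then rational and computable in polynomial time.

\emph{The posterior.} Write $w=(\omega,w')$ and $\mathcal B=\{\norm{w'-(m,0,0)}\le\sqrt m\}$. Since $\pi\le e^{c_0n}\gamma$ and $m/n\to\infty$, we have $\pi(\mathcal B^c)\to0$ as $N\to\infty$. On $\mathcal B$, the preactivation $w^\top x_i$ is within $O(m^{-1/2})$ of its affine function if $y_i=1$, and of zero if $y_i=-1$. Integrating Proposition~\ref{prop:force} from $0$ to $t$ gives
\[
\Bigl|\log\frac{Z(t)}{Z(0)}-\frac{\kappa\beta}n\sum_iy_it_i\Bigr|\le\frac{\lambda\delta}2,\qquad \lambda=\frac{\kappa\beta\Delta}{12}.
\]
Thus, on $\mathcal B$ and for large $N$, the logarithm of the factor $Z$ in~\eqref{eq:hub} is within $\lambda\delta$ of $\lambda S(\omega)$ plus a constant.

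Consider the part of $\mathcal B$ on which the signs of $\omega$ form a fixed maximum cut and every $|\omega_v|\in[5T,6T]$. It has prior probability at least $e^{-KN}$. Comparing with this set and using~\eqref{eq:gadget},
\[
\pi\bigl(\mathcal B\cap\{\cut(\omega)\le\mathrm{opt}-11\delta\}\bigr)\le e^{KN-\lambda\delta}\to0 .
\]
The sampler therefore returns a cut of value at least $(1-\varepsilon_0)\mathrm{opt}$ with probability at least $1/2-o(1)$. Repeating it and keeping the best cut gives $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\section{Appendix: The global Poincar\'e bound}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $\E_\ell,\Var_\ell,\Cov_\ell$ for posterior moments given $W_1,\ldots,W_\ell$. Let $Z_\ell$ be the prior average of $Z_W$ over the later hidden layers. Differentiation under these integrals is justified because $\nabla V$ grows polynomially.

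\emph{The influence of one layer.} Fix $W_1,\ldots,W_\ell$ and a unit direction $v$ in the block $W_\ell$. Then $\norm{\partial_vH_\ell(x_i)}\le\max\{1,\bar x\}$, and $\norm{\partial_vH_j(x_i)}\le\norm{M_j\partial_vH_{j-1}(x_i)}$ for $j>\ell$. The conditional posterior of the later hidden layers has density $Z_W/Z_\ell\le e^{c_0n}$ with respect to their prior. With $\widetilde\Lambda=\Lambda(1+2n/m)$, Lemma~\ref{lem:moments} gives
\[
\E_\ell\norm{\partial_vH_h(x_i)}^2\le K\widetilde\Lambda^{h-\ell}.
\]
By Cauchy--Schwarz and~\eqref{eq:head},
\begin{equation}\label{eq:score}
\E_\ell(\partial_vV)^2\le\frac{2n}m\sum_i\E_\ell\norm{A\,\partial_vH_h(x_i)}^2\le\frac{Kn^3\widetilde\Lambda^{h-\ell}}m=:\epsilon_\ell^2 .
\end{equation}
This bound is uniform in $W_1,\ldots,W_\ell$ and $v$.

If $\Lambda\ge1$, the width condition gives $m\ge n(L-1)$, so $(1+2n/m)^{L-2}\le e^2$. If $\Lambda<1$, it gives $\widetilde\Lambda\le(1+\Lambda)/2$ once its constant is large. In either case,
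\[
\epsilon^2:=\sum_{\ell=1}^h\epsilon_\ell^2\le Kn^3S_L/m .
\]
Enlarging the constant in the width condition, we may assume $\sigma\epsilon\le1/3$.

\emph{The conditional law of one layer.} Given the earlier layers, $W_\ell$ has a law $\mu$ with density $e^\Psi=Z_\ell/Z_{\ell-1}$ with respect to its prior. Since $\partial_v\Psi=-\E_\ell\partial_vV$, equation~\eqref{eq:score} gives $\norm{\nabla\Psi}\le\epsilon_\ell$. The Gaussian LSI bounds the relative entropy of $\mu$ by $\sigma^2\epsilon_\ell^2/2$. The chain rule for relative entropy then proves the second claim of the theorem.

For a test function $g$, choose a constant $b$ so that $(g-b)e^{\Psi/2}$ has prior mean zero. The Gaussian PI for this function gives
\[
\norm{g-b}_{L^2(\mu)}\le\sigma\norm{\nabla g}_{L^2(\mu)}+\tfrac12\sigma\epsilon\norm{g-b}_{L^2(\mu)} .
\]
Hence $\CP(\mu)\le s^2$, where $s=\sigma/(1-\sigma\epsilon/2)$.

\emph{Summing over layers.} Let $g(\theta)$ be smooth and compactly supported, and set $g_\ell=\E_\ell g$. The conditional inequalities above and the PI for the head give
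\[
\Var_\pi g=\sum_{\ell=1}^h\E_\pi\Var_{\ell-1}g_\ell+\E_\pi\Var_hg
\le s^2\Bigl(\sum_{\ell=1}^h\E_\pi\norm{\nabla_{W_\ell}g_\ell}^2+\E_\pi\norm{\nabla_Ag}^2\Bigr).
\]
We have $\partial_vg_\ell=\E_\ell\partial_vg-\Cov_\ell(g,\partial_vV)$. Using~\eqref{eq:score} and taking the supremum over $v$,
\[
\norm{\nabla_{W_\ell}g_\ell}\le\bigl(\E_\ell\norm{\nabla_{W_\ell}g}^2\bigr)^{1/2}+\epsilon_\ell(\Var_\ell g)^{1/2}.
\]
Since $\E_\pi\Var_\ell g\le\Var_\pi g$, Minkowski's inequality yields
\[
(\Var_\pi g)^{1/2}\le s\bigl(\E_\pi\norm{\nabla g}^2\bigr)^{1/2}+s\epsilon(\Var_\pi g)^{1/2}.
\]
Absorb the last term, and extend to general $g$ by truncation and cutoff. This gives
\[
\CP(\pi)\le\frac{\sigma^2}{(1-3\sigma\epsilon/2)^2}\le\sigma^2+K\sqrt{n^3S_L/m}.\qedhere
\]
\end{proof}

\end{document}
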